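# Game of Coding with Few Measurements: A Square-Root Law for Full Liveness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the game of coding for vector-valued computations, a data collector (DC) receives two $N$-dimensional reports and accepts their average if they are close. One report comes from an honest node whose noise is uniform in a ball of radius $\Delta$, and the other from a rational adversary. The closeness check reads all $N$ coordinates. We ask how many adaptive linear measurements of the reports' difference the DC needs, in expectation and at the adversary's best response, as $N\to\infty$.

We consider smooth adversarial utilities satisfying a mild tail condition, and a fixed target mean squared error $\beta>\Delta^2$. We prove that $(1+o(1))\rho\Delta^2\sqrt{\pi N}/8$ measurements are necessary and sufficient for the acceptance probability to be exactly one, where $\rho$ is the rate at which the adversary trades acceptance for error. If a rejection probability $\delta$ with $N^{-1/2}\ll\delta\ll1$ is tolerated and $\beta>5\Delta^2/4$, the optimal number is $(1+o(1))\rho^2\Delta^4/(8\delta)$. If $\beta<5\Delta^2/4$, no vanishing $\delta$ lowers the order $\sqrt N$ for policies that never reject two honest reports.

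## I. Introduction

Consider a data collector (DC) that assigns one computation to two external workers, only one of which is honest. Classical decoding has no majority to rely on here. The *game of coding* [2] relies on incentives. Workers are paid only for accepted results, so a rational adversary weighs the error it causes against the probability of acceptance, called *liveness*. The framework has been extended to Sybil identities [3], unknown utilities [4], iterative training [5], and input-dependent attacks [6].

Akbari Nodehi, Moradi, Mohajer, and Maddah-Ali [1] solved the game for results in $\mathbb R^N$, when the DC compares the Euclidean distance between the reports with a threshold. The passage to vectors creates a cost that the scalar game does not have. The intended DC is a smart contract with little computing power, while $N$ may be the number of parameters of a model. Before accepting, the threshold rule must inspect all $N$ dimensions, since any uninspected direction could hide an arbitrarily large discrepancy. This raises the question studied here: *how much of the reports does the DC have to inspect?*

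Three lines of work bear on this question.

- **Sketched Norm Checks:** A few random projections estimate a Euclidean norm [7], and Gaussian projections have been used to check the norm of committed model updates [8]. These checks leave a gap between the norms they pass and the norms they stop. Our concern is what a rational adversary does inside that gap.
- **Random Audits and Rational Verification:** Rare audits can discipline an agent [9], and rational provers allow sublinear verification of exact computations [10]. Proximity-oblivious testers reject with a probability that grows with the violation [11]. We use these ideas. In our setting, the violation is masked by honest noise, and the only penalty is rejection, which also harms the DC.
- **Sequential Monitoring:** Georgiadis and Szentes [12] showed that a two-threshold policy, as in Wald's test [13], is the optimal way to monitor an agent who controls the drift of a diffusion. This is the closest precedent for our $1/\delta$ law. Their signals are independent, and their policy sometimes penalizes a compliant agent. Full liveness forbids this and leads to a different stopping problem.

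### A. Contributions of This Paper

We keep the noise model and the estimator of [1], and let the DC access the reports through adaptive linear measurements. We count the expected number of measurements at the adversary's best response as $N\to\infty$. The adversary's utility is known and smooth, and our constructions also assume a tail condition, which all the examples of [1] satisfy.

For every target error above $\Delta^2$, where $\Delta$ is the honest noise radius, we construct a policy whose liveness is exactly one and whose cost is of order $\sqrt N$. We prove that its leading constant is optimal among all adaptive policies. The converse rests on an exact identity for stopping times under the uniform distribution on a ball.

For target errors above $5\Delta^2/4$, we also find the optimal cost, with its constant, when a rejection probability $N^{-1/2}\ll\delta\ll1$ is allowed. Below $5\Delta^2/4$, the order $\sqrt N$ remains necessary if two honest reports must always be accepted. To our knowledge, the cost of the acceptance check has not been studied before in the game of coding.

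### B. Organization of The Paper

Section II gives the model and Section III the results. Sections IV, V, and VI prove the three theorems. Section VII gives examples, and Section VIII concludes. Standalone lemmas are proved in the appendices.

### C. Notation

Vectors are in boldface, $\|\cdot\|$ is the Euclidean norm, and $x^+=\max\{x,0\}$. As in [1], $\mathcal B_N(r,\mathbf c)$ is the closed ball of radius $r$ centered at $\mathbf c$, $\mathcal B_N(r)$ is centered at the origin, and $V_N(r)$ is its volume. Limits are taken as $N\to\infty$. An event is *negligible* if its probability is $O(N^{-j})$ for every $j$.

## II. Problem Formulation

The ground truth is $\mathbf U\in\mathbb R^N$. The honest node reports $\mathbf U+\mathbf X$, with $\mathbf X\sim\mathrm{Unif}(\mathcal B_N(\Delta))$. The adversary reports $\mathbf U+\mathbf W$, where $\mathbf W$ has a distribution $g$ of its choice. The vectors $\mathbf U,\mathbf X,\mathbf W$ are independent, and the reports $\mathbf Y_1,\mathbf Y_2$ come in uniformly random order. If they are accepted, the result is their average. Their difference and the squared error are

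$$\mathbf D\triangleq\mathbf Y_1-\mathbf Y_2=\pm(\mathbf W-\mathbf X),\qquad \mathsf{err}\triangleq\tfrac14\|\mathbf W+\mathbf X\|^2 .$$

The DC, as the leader, announces a *policy* $\Pi$. After the reports are fixed, it draws a random seed and proceeds in two stages.

1. **Measurement:** It chooses vectors $\mathbf a_1,\mathbf a_2,\dots$, each a measurable function of the seed and the earlier answers, and learns $\langle\mathbf a_j,\mathbf D\rangle$. A vector in the span of earlier ones has a known answer and is not counted. Thus the number $\tau$ of measurements is at most $N$.
2. **Decision:** It accepts or rejects, based on the seed and the answers. The acceptance event is $\mathcal A$.

We treat measurements as an oracle on the committed reports, and leave the averaging to the user of the result. A policy is *complete* if, for every seed, it accepts whenever $\|\mathbf D\|\le2\Delta$. This is the requirement of [1] that two honest reports are never rejected.

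The probability of acceptance, mean squared error, and *measurement cost* are

$$\mathsf{PA}\triangleq\Pr(\mathcal A),\qquad \mathsf{MSE}\triangleq\mathbb E[\mathsf{err}\mid\mathcal A],\qquad \mathsf{MC}\triangleq\mathbb E[\tau].$$

A *best response* maximizes the adversary's utility $Q(\mathsf{MSE},\mathsf{PA})$ over all $g$ with $\mathsf{PA}>0$ and $\mathsf{MSE}<\infty$. Throughout, $Q$ is known to the DC, does not depend on $N$, and is continuously differentiable on $(0,\infty)\times(0,1]$ with positive partial derivatives. For a fixed target error $\beta>0$, define the *exchange rate*

$$\rho\triangleq\frac{\partial_1Q(\beta,1)}{\partial_2Q(\beta,1)} .$$

It is the acceptance probability that the adversary would give up per unit of extra error. Our constructions also use the *tail condition*

$$\limsup_{\alpha\downarrow0}Q(\alpha^{-\gamma},\alpha)<Q(\beta,1)\quad\text{for some }\gamma>0. \tag{1}$$

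It limits the appeal of huge errors that are almost never accepted. The examples of [1] use $Q=\log\mathsf{MSE}+\lambda\log\mathsf{PA}$ with $\lambda>0$. These satisfy (1) for any $\gamma<\lambda$, and have $\rho=1/(\lambda\beta)$.

## III. Main Results

Let

$$z\triangleq\sqrt{4\beta-\tfrac{N}{N+2}\Delta^2},\qquad \mathbf w_0\triangleq(z,0,\dots,0).$$

**Theorem 1.** *Let $\beta>\Delta^2$ and assume (1). There are complete policies $\Pi_N$ such that, for all large $N$, the best responses are exactly the distributions on $\{\mathbf w_0,-\mathbf w_0\}$. They satisfy*

$$\mathsf{PA}=1,\qquad \mathsf{MSE}=\beta,\qquad \mathsf{MC}\le(1+o(1))\frac{\rho\Delta^2}{8}\sqrt{\pi N}.$$

The proof is in Section IV, and we outline the intuition here. The DC tolerates the noise $\pm\mathbf w_0$. If the adversary uses it, the rest of the discrepancy is honest noise, whose squared norm is close to $\Delta^2$ and never exceeds it. Further noise of energy $t\Delta^2$ in other directions raises this squared norm by a factor of about $1+t$.

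The DC does not need to detect this reliably. Detection with probability of order $t$ already cancels the adversary's gain. A detection takes about $\min\{t^{-2},N\}$ measurements, and the product $t\min\{t^{-2},N\}$ is at most $\sqrt N$. Every alarm is confirmed by a full reading, so a compliant adversary is never rejected.

The next theorem shows that the constant cannot be improved.

**Theorem 2.** *Let $\Pi_N$ be any policies, and let $g_N$ be best responses with $\mathsf{MSE}\to\beta$ and $1-\mathsf{PA}\le\delta_N\to0$.*

*(a) We have*
$$\mathsf{MC}+N\delta_N\ge(1-o(1))\frac{\rho\Delta^2}{8}\sqrt{\pi N}.$$

*(b) If $\delta_N\sqrt N\to\infty$, then $\mathsf{MC}\ge(1-o(1))\rho^2\Delta^4/(8\delta_N)$.*

*(c) If the policies are complete and $\beta<5\Delta^2/4$, then $\liminf\mathsf{MC}/\sqrt N>0$.*

*The same statements hold along any subsequence of dimensions.*

Above the error level in (c), the bound in (b) is attained.

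**Theorem 3.** *Let $\beta>5\Delta^2/4$ and assume (1). Let $\delta_N\to0$ with $\delta_N\sqrt N\to\infty$. There are complete policies $\Pi_N$ such that, for all large $N$, best responses exist and, uniformly over them,*

$$\mathsf{PA}\ge1-\delta_N,\qquad \mathsf{MSE}=\beta+o(1),\qquad \mathsf{MC}\le(1+o(1))\frac{\rho^2\Delta^4}{8\delta_N}.$$

**Remark 1.** Under (1), the optimal cost of complete policies for vanishing $\delta_N$ is $\Theta(\sqrt N)$ if $\Delta^2<\beta<5\Delta^2/4$, and $\Theta(\min\{\sqrt N,1/\delta_N\})$ if $\beta>5\Delta^2/4$. For $\delta_N\asymp N^{-1/2}$, the lower bound follows by applying (b) with $\delta_N$ enlarged by a factor that diverges arbitrarily slowly.

**Remark 2.** No complete policy, including the threshold rules of [1], reaches a limiting error $\beta<\Delta^2$. By (2) below, a noise of squared norm $(3-\epsilon)\Delta^2$ is accepted with probability $1-o(1)$ and causes error $(1-\epsilon/4)\Delta^2+o(1)$. Thus Theorem 1 comes arbitrarily close to the best limiting error while achieving full liveness.

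We now describe the policies. **From here on we rescale so that $\Delta=1$, and write $s\triangleq\rho/4$.** The policies combine three tests of a vector $\mathbf x$.

- $\mathsf{Walk}(c,H)$ draws independent standard Gaussian vectors $\mathbf a_i$. It passes at the first $j\le N$ with $\sum_{i\le j}(1-\langle\mathbf a_i,\mathbf x\rangle^2/c)\ge H$. If there is no such $j$, it raises an *alarm*.
- $\mathsf{Bridge}(b)$ draws a uniformly random orthonormal basis $(\mathbf a_i)$. It passes at the first $j\le N$ with $\sum_{i\le j}(N\langle\mathbf a_i,\mathbf x\rangle^2-1)\le-b\sqrt N$. If there is no such $j$, it raises an alarm.
- $\mathsf{Band}(b,b')$ is Wald's test at a scale $\delta$. With independent standard Gaussian $\mathbf a_i$, it follows $\sum_{i\le j}(\langle\mathbf a_i,\mathbf x\rangle^2-1)$ until the sum leaves $(-b/\delta,b'/\delta)$. It passes at the lower end and *fails* at the upper end.

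---

**Algorithm 1: Acceptance with Few Measurements**

**Input:** constants $s_1,s_2,M,b,\epsilon,H$. Variant I uses $z_0=1$ and $\mu=N^{-1/2}$. Variant II uses $z_0=2$ and $\mu=\delta$.

1. Measure the first coordinate $D_1$.
2. If $|D_1|\le z_0$, run $\mathsf{Walk}(4,H)$ on $\mathbf D$.
3. Otherwise, set $\mathbf R=\mathrm{sgn}(D_1)\mathbf D-\mathbf w_0$, and apply the following to $\mathbf R$ with independent randomness.
   - (a) Run $\mathsf{Walk}(1+\epsilon^2/2,H)$.
   - (b) Run $\mathsf{Walk}(1+M\mu,12s_1)$.
   - (c) *Variant I:* with probability $s_2/(b\sqrt N)$, run $\mathsf{Bridge}(b)$. *Variant II:* with probability $\delta(b+2s_2)/b$, run $\mathsf{Band}(b,2s_2)$.
   - (d) *Variant I:* raise an alarm if $R_1>h_N$, where $h_N>0$ is the point at which the density of $X_1$ equals $1/\epsilon$. *Variant II:* fail with probability $\min\{1,R_1^+/\epsilon\}$.
4. If a test failed, reject. If there was neither a failure nor an alarm, accept. Otherwise *audit*: finish measuring $\mathbf D$, and accept if and only if
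$$\mathbf D\in\mathcal S\triangleq\mathcal B_N(2)\cup\mathcal B_N(1,\mathbf w_0)\cup\mathcal B_N(1,-\mathbf w_0).$$

---

Both variants are complete, since $\mathcal B_N(2)\subseteq\mathcal S$ and a failure requires $|D_1|>2$.

**Remark 3.** The cost bounds are expectations at a best response. A rare audit takes $N$ measurements, and an adversary acting against its own utility can trigger audits often.

## IV. Proof of Theorem 1

We begin with facts used in all three proofs. The norm and direction of $\mathbf X$ are independent, $\Pr(\|\mathbf X\|\le r)=r^N$, and $\mathbb E\|\mathbf X\|^2=N/(N+2)$. For a unit vector $\mathbf u$, the spherical cap bound [14, Lemma 2.2] gives $\Pr(|\langle\mathbf u,\mathbf X\rangle|>r\|\mathbf X\|)\le2e^{-Nr^2/2}$.

Hence, for each $\mathbf v$, outside an event that is negligible uniformly in $\mathbf v$, we have $|\langle\mathbf v,\mathbf X\rangle|\le N^{-1/3}\|\mathbf v\|$ and $1-\|\mathbf X\|^2\le N^{-2/3}$. These imply

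$$\Big|\,\|\mathbf v\pm\mathbf X\|^2-1-\|\mathbf v\|^2\Big|\le N^{-1/12}\|\mathbf v\|^2+2N^{-7/12}. \tag{2}$$

For a deterministic noise $\mathbf w$, let $q(\mathbf w)$ be the rejection probability and $k(\mathbf w)$ the expected number of measurements. The first lemma reduces best responses to deterministic noises.

**Lemma 1.** *Let $g$ be a best response to any policy, with $\mathsf{MSE}=m$ and $\mathsf{PA}=\alpha$. Put $\kappa=\partial_1Q(m,\alpha)/(\alpha\,\partial_2Q(m,\alpha))$ and*
$$L(\mathbf w)\triangleq\mathbb E_{\mathbf w}\big[\mathbb 1_{\mathcal A}\,(1+\kappa(\mathsf{err}-m))\big].$$
*Then $L(\mathbf w)\le\alpha$ for all $\mathbf w$, with equality $g$-almost surely.*

The proof is in Appendix A. Since $\mathbb E_{\mathbf w}[\mathsf{err}]=\frac14(\|\mathbf w\|^2+\frac N{N+2})$, we have

$$L(\mathbf w')-L(\mathbf w)=\tfrac\kappa4\big(\|\mathbf w'\|^2-\|\mathbf w\|^2\big)-\ell(\mathbf w')+\ell(\mathbf w), \tag{3}$$

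where $\ell(\mathbf w)\triangleq\mathbb E_{\mathbf w}[\mathbb 1_{\mathcal A^c}(1+\kappa(\mathsf{err}-m))]$.

**Lemma 2.** *The alarm and failure probabilities of the three tests are non-decreasing functions of $\|\mathbf x\|$. Moreover:*

*(i) Let $r=\|\mathbf x\|^2/c$. If $r>1$, $\mathsf{Walk}(c,H)$ passes with probability at most $r^{-H/2}$. If $r<1$, its expected number of steps is at most $(H+1)/(1-r)$.*

*(ii) If $\|\mathbf x\|^2=1+y/\sqrt N$, the alarm probability of $\mathsf{Bridge}(b)$ tends to $1-e^{-b(b+y)}$, uniformly for bounded $y\ge0$. If $\|\mathbf x\|\le1$, its expected number of steps is at most $(b\sqrt\pi/2+b^2+o(1))N$.*

*(iii) Let $\|\mathbf x\|^2=1+y\delta$ and $\delta\to0$. Uniformly for bounded $y$, the failure probability of $\mathsf{Band}(b,b')$ tends to $(1-e^{-yb})/(1-e^{-y(b+b')})$, extended continuously at $y=0$. Also uniformly, $\delta^2$ times its expected number of steps tends to a continuous function of $y$ that equals $bb'/2$ at $y=0$.*

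The proof is in Appendix B.

We choose the constants in the following order. Fix $s<s_1<s_2$, then $M\ge\max\{2,1/s_1\}$, and then $b>0$ so small that

$$s_2\big(1-\tfrac12b(b+2M)\big)>s_1,\qquad \frac{s_2-b}{1+2Mb}>s_1. \tag{4}$$

Next take $\epsilon$ small, then $H$ large, and finally $N$ large. Constants in $O(\epsilon)$ do not depend on $H$ or $N$. The symbol $\omega$ denotes a positive quantity, also independent of $H$ and $N$, that tends to zero with $\epsilon$. It may change from line to line.

**Lemma 3.** *Let $\beta>1$ and assume (1). Consider either variant, and suppose $q(\mathbf w_0)\to0$. Then best responses exist. Each has $|m-\beta|\le\omega$ and $|\kappa-\rho|\le\omega$, and is supported within distance $\epsilon$ of $\{\pm\mathbf w_0\}$.*

The proof is in Appendix C.

The algorithm treats $\mathbf D$ and $-\mathbf D$ alike. We may therefore take $\mathbf D=\mathbf w-\mathbf X$ and restrict attention to $\mathbf w=\mathbf w_0+\mathbf v$ with $\|\mathbf v\|\le\epsilon$. Define

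$$T\triangleq\|\mathbf v-\mathbf X\|^2-1\le3\epsilon,\qquad \mathcal G\triangleq\{|X_1|\le\epsilon\|\mathbf X\|,\ \|\mathbf X\|\ge1-\epsilon\}.$$

On $\mathcal G$ we have $D_1=z+O(\epsilon)>z_0$, $\|\mathbf D\|^2=4\beta+O(\epsilon)>4$, and $\mathsf{err}=\beta+O(\epsilon)$. For Variant II, the first inequality uses $\beta>5/4$. Consequently, on $\mathcal G$:

- Step 3 runs on $\mathbf R=\mathbf v-\mathbf X$;
- an audit rejects if and only if $T>0$;
- the weight $1+\kappa(\mathsf{err}-m)$ is within $\omega$ of $1$.

The weight is bounded off $\mathcal G$ as well. Finally, if $T\ge2M\mu$, then $(1+T)/(1+M\mu)\ge1+T/3$. By Lemma 2(i), Step 3(b) then raises an alarm with probability at least

$$1-(1+T/3)^{-6s_1}\ge\tfrac32s_1T. \tag{5}$$

### A. The Adversary's Best Response

We use Variant I. The noise $\mathbf w_0$ always gives $\mathbf D\in\mathcal S$, so $q(\mathbf w_0)=\ell(\mathbf w_0)=0$ and its MSE is $\beta$.

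Let $\mathbf v\ne\mathbf 0$. Let $\tilde q$ be the probability that $T>0$ and that Step 3, applied to $\mathbf v-\mathbf X$, raises an alarm. Rejection requires $T>0$, which in turn requires $\|\mathbf X\|>1-\|\mathbf v\|$. By independence of norm and direction,
$$\Pr(\{T>0\}\setminus\mathcal G)\le N\|\mathbf v\|\cdot2e^{-N\epsilon^2/2}.$$
Therefore

$$\ell(\mathbf w_0+\mathbf v)\ge(1-\omega)\tilde q-O(\|\mathbf v\|/N). \tag{6}$$

We bound the two parts of the gain $\|\mathbf w\|^2-\|\mathbf w_0\|^2=\|\mathbf v\|^2+2zv_1$ in terms of $\tilde q$.

*The quadratic part.* Suppose $T=y/\sqrt N$ with $0\le y\le2M$. By Lemma 2(ii), (4), and $1-e^{-x}\ge x(1-x/2)$, Step 3(c) raises an alarm with probability at least $s_1(b+y)/\sqrt N$. Together with (5) and monotonicity, the alarm probability is at least $s_1\max\{T,b/\sqrt N\}$ whenever $T>0$. Hence

$$\tilde q\ge s_1\mathbb E[T^+]\ge s_1\big(\|\mathbf v\|^2-2/N\big),\qquad \tilde q\ge\frac{s_1b}{\sqrt N}\Pr(T>0). \tag{7}$$

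Two unit balls with centers at distance $\|\mathbf v\|$ intersect in two equal caps, so $\Pr(T>0)=\Pr(|X_1|\le\|\mathbf v\|/2)$. The density of $X_1$ is $f_N(x)\propto(1-x^2)^{(N-1)/2}$, and the density of $\sqrt NX_1$ converges pointwise to the standard normal density. Thus $\Pr(|X_1|\le x)$ is concave in $x\ge0$ and bounded away from zero at $x=N^{-1/2}/2$. The second bound in (7) now gives $\tilde q\ge c\min\{N^{-1/2},\|\mathbf v\|\}$ for a constant $c>0$.

In particular, $\tilde q>0$ and $\|\mathbf v\|/N=o(\tilde q)$. Using this bound when $\|\mathbf v\|\le N^{-1/3}$, and the first bound in (7) otherwise, we obtain, uniformly in $\mathbf v$,

$$\|\mathbf v\|^2\le(1+o(1))\,\tilde q/s_1. \tag{8}$$

*The linear part.* Suppose $v_1>0$. Since $f_N(h_N)=1/\epsilon$, we have $h_N\sqrt N\to\infty$. The density of $\mathbf v-\mathbf X$ is at most $1/V_N(1)$, so $\Pr(v_1-X_1>h_N,\ T\le0)\le\Pr(X_1>h_N)$. Step 3(d) therefore gives

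$$\tilde q\ge\int_{h_N-v_1}^{h_N}f_N(x)\,dx\ge\min\Big\{\frac{v_1}\epsilon,\frac12\Big\}\ge\frac{v_1}{2\epsilon}. \tag{9}$$

The middle inequality holds because $f_N\ge1/\epsilon$ on $[-h_N,h_N]$, an interval whose probability tends to one.

Substituting (6), (8), and (9) into (3) yields

$$L(\mathbf w_0+\mathbf v)-L(\mathbf w_0)\le\Big(\frac s{s_1}-1+\omega\Big)\tilde q<0 .$$

By Lemmas 1 and 3, best responses exist and are supported on $\{\pm\mathbf w_0\}$. All distributions on this set give $(\mathsf{MSE},\mathsf{PA})=(\beta,1)$, so all of them are best responses.

### B. The Measurement Cost

An alarm from $\mathsf{Walk}$ or $\mathsf{Bridge}$ comes after $N$ steps. Since $\tau\le N$, counting these steps also pays for the audit.

Under $\mathbf w_0$, Step 2 is used with negligible probability, and Step 3 runs on $\mathbf R=-\mathbf X$, whose norm is at most one. By Lemma 2, Steps 3(a), 3(b), and 3(c) cost at most $O(1)$, $(12s_1+1)(1+\sqrt N/M)$, and $s_2(\sqrt\pi/2+b+o(1))\sqrt N$, respectively.

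For $h_N\le x<1$ we have $-f_N'(x)\ge(N-1)h_Nf_N(x)$. So the audits caused by Step 3(d) cost
$$N\Pr(X_1>h_N)\le\frac{N}{\epsilon(N-1)h_N}=o(\sqrt N).$$
Altogether,

$$\limsup\frac{\mathsf{MC}}{\sqrt N}\le s_2\Big(\frac{\sqrt\pi}2+b\Big)+\frac{12s_1+1}M .$$

The right side can be made arbitrarily close to $s\sqrt\pi/2=\rho\sqrt\pi/8$. Letting the constants vary sufficiently slowly with $N$ proves Theorem 1. ∎

## V. Proof of Theorem 2

We apply Lemma 1 to $g_N$, so that $m\to\beta$, $\alpha\to1$, and $\kappa\to\rho$. Each part of the proof selects noises $\mathbf w=\mathbf w_N$ with

$$L(\mathbf w)=\alpha,\qquad q(\mathbf w)\to0. \tag{10}$$

Let $\boldsymbol\Theta$ be uniform on the unit sphere and independent of $\mathbf X$. Let $q_t$ be the rejection probability of the noise $\mathbf w+\sqrt t\,\boldsymbol\Theta$, and put $k_0=k(\mathbf w)$. The first lemma says that the policy must deter this deviation.

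**Lemma 4.** *Under (10), $\|\mathbf w\|^2\to4\beta-1$. For any $t_N\to0$, uniformly in $0\le t\le t_N$,*
$$q_t\ge(1-o(1))(q_0+st)-O(N^{-2}).$$

The proof is in Appendix A.

We next reduce the policy to a stopping rule. Under the deviation, $\mathbf D=\pm(\mathbf w+\mathbf Z/\sqrt N)$ with $\mathbf Z=\sqrt N(\sqrt t\,\boldsymbol\Theta-\mathbf X)$. Include the sign in the seed. Since $\mathbf w$ is fixed, the policy measures $\mathbf Z$. By Gram–Schmidt, we may take its vectors orthonormal, and we complete them to a basis after it stops.

Suppose $\mathbf Z$ is uniform on a sphere centered at the origin. Given the seed and the first $j$ answers, its unmeasured part is uniform on a sphere in the orthogonal complement. By induction, the $N$ answers have the law of the coordinates of $\mathbf Z$, whatever the seed. By mixing, this holds for every spherically symmetric law. We may thus assume that the policy reads $Z_1,Z_2,\dots$ in order, and that $\tau$ is a randomized stopping time.

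We write $\mathbb P_t$ for the law above, so $\mathbb P_0$ is uniform on $\mathcal B_N(\sqrt N)$. We write $\mathbb G_r$ for the law $\mathbf Z\sim\mathcal N(\mathbf 0,rI_N)$. Let $S_j\triangleq\sum_{i\le j}(Z_i^2-1)$.

**Lemma 5.** *Let $\nu_N=(2\pi e)^{-N/2}V_N(\sqrt N)$, so that $\nu_N\sim(\pi N)^{-1/2}$. Every randomized stopping time $\sigma\le N$ satisfies*

$$2\nu_N\,\mathbb E_{\mathbb P_0}[\sigma]=\mathbb E_{\mathbb G_1}[S_\sigma\,\mathrm{sgn}(S_N)]\ge\mathbb E_{\mathbb G_1}\big[|S_N|\,\mathbb 1\{\sigma=N\}\big]-o(1),$$

*where the $o(1)$ term does not depend on $\sigma$.*

The proof is in Appendix D. Correlating a stopped sum with the final outcome is an idea used for decision trees by O'Donnell and Servedio [15]. Here it gives the expected stopping time exactly.

### A. Proof of Part (a)

We show that (10) implies

$$k_0+Nq_0\ge(1-o(1))\frac s2\sqrt{\pi N}. \tag{11}$$

Let $\sigma=\tau$ on acceptance and $\sigma=N$ on rejection. This is a stopping time with $\mathbb E_{\mathbb P_0}[\sigma]\le k_0+Nq_0$.

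Let $r(y)$ be the rejection probability when $\mathbf Z$ is uniform on the sphere $S_N=y\sqrt N$. Let $p_N$ be the density of $S_N/\sqrt N$ under $\mathbb G_1$. By Stirling's formula, $p_N$ converges locally uniformly to the $\mathcal N(0,2)$ density $p$. Lemma 5 gives

$$2\nu_N(k_0+Nq_0)\ge\sqrt N\int_0^\infty y\,r(y)\,p_N(y)\,dy-o(1). \tag{12}$$

Under $\mathbb P_t$ with $t=x/\sqrt N$, the variable $S_N/\sqrt N$ equals
$$y(x)=x-2\sqrt x\,N^{1/4}\langle\boldsymbol\Theta,\mathbf X\rangle-\sqrt N\,(1-\|\mathbf X\|^2),$$
and $\mathbb E[r(y(x))]=q_t$ by spherical symmetry.

Fix $K>1$. Outside a negligible event, $y(x)=x+o(1)$ and $y'(x)=1+o(1)$ uniformly on $[1/K,K]$. Substitute $y=y(x)$ in the integral in (12), and average over $(\boldsymbol\Theta,\mathbf X)$. The right side of (12) is then at least

$$(1-o(1))\sqrt N\int_{1/K}^Kx\,q_{x/\sqrt N}\,p(x)\,dx-o(1)\ \ge\ s\int_{1/K}^Kx^2p(x)\,dx-o(1),$$

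where the last step is Lemma 4. Since $\int_0^\infty x^2p(x)\,dx=1$, letting $K\to\infty$ proves (11).

To prove (a), we may pass to a subsequence on which $\mathsf{MC}+N\delta_N=O(\sqrt N)$. Averaging over $g_N$ gives a noise with $L(\mathbf w)=\alpha$ and $k_0+Nq_0\le\mathsf{MC}+N\delta_N$. It satisfies (10), so (11) applies.

### B. Proof of Part (b)

We use the following comparison, which goes back to Diaconis and Freedman [16]. Its proof is recalled in Appendix E.

**Lemma 6.** *There is an absolute constant $C$ such that, for large $N$ and $1\le j\le N/2$, the first $j$ coordinates of a uniform point on the sphere of radius $\sqrt{rN}$ in $\mathbb R^N$ have density at most $e^{Cj/N}$ times that of $\mathcal N(\mathbf 0,rI_j)$.*

Write $\delta=\delta_N$. Suppose $\delta\,\mathsf{MC}\le K$ along a subsequence, for some $K>0$. We must show $K\ge2s^2=\rho^2/8$.

Averaging over $g_N$ gives a noise with $L(\mathbf w)=\alpha$ and $\delta k_0/K+q_0/\delta\le2$. It satisfies (10). Along a further subsequence,
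$$q_0/\delta\to x\in[0,2],\qquad \delta k_0\le(2-x)K+o(1).$$

Put $n=\lceil\sqrt N/\delta\rceil=o(N)$ and $\sigma=\min\{\tau,n\}$. The event $\mathcal F=\mathcal A^c\cup\{\tau>n\}$ is determined at time $\sigma$. Since $k_0/n=o(\delta)$,

$$\mathbb P_0(\mathcal F)=(x+o(1))\delta. \tag{13}$$

Fix $y>0$. By (2), up to negligible mass, $\mathbb P_{y\delta}$ is a mixture of uniform laws on spheres of radius $\sqrt{rN}$ with $r=1+(y+o(1))\delta$. One of these spheres gives $\mathcal F$ probability at least $q_{y\delta}-o(\delta)$. For its value $r=r_1$, Lemmas 4 and 6 give

$$\mathbb G_{r_1}(\mathcal F)\ge(x+sy-o(1))\delta. \tag{14}$$

Let $I(r)$ be the relative entropy of $\mathbb P_0$ with respect to $\mathbb G_r$, restricted to the seed and the observations up to time $\sigma$. The law $\mathbb P_0$ is that of the first $N$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^{N+2}$. With $r_0=N/(N+2)$, Lemma 6 therefore gives $I(r_0)\le Ck_0/N$. Expanding the Gaussian likelihood ratio, with $u=r_0/r-1$, we get

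$$I(r)=I(r_0)+\frac{u-\log(1+u)}2\,\mathbb E_{\mathbb P_0}[\sigma]+\frac u2B,\qquad B\triangleq\mathbb E_{\mathbb P_0}\sum_{i\le\sigma}\Big(\frac{Z_i^2}{r_0}-1\Big).$$

Nonnegativity of $I$ at $u=\pm N^{-1/2}$ forces $|B|=O(k_0/\sqrt N)=o(1)$. At $r=r_1$ we have $u=-(y+o(1))\delta$, so

$$I(r_1)\le\big(\tfrac14(2-x)Ky^2+o(1)\big)\delta. \tag{15}$$

For $\theta>0$, apply the variational inequality $I(r_1)\ge\mathbb E_{\mathbb P_0}[f]-\log\mathbb E_{\mathbb G_{r_1}}[e^f]$ to $f=-\theta\mathbb 1_{\mathcal F}$. It gives $I(r_1)\ge(1-e^{-\theta})\mathbb G_{r_1}(\mathcal F)-\theta\,\mathbb P_0(\mathcal F)$. By (13)–(15),

$$(1-e^{-\theta})(x+sy)-\theta x\le\tfrac14(2-x)Ky^2\qquad\text{for all }\theta,y>0 .$$

The left side is positive for small $\theta$, so $x<2$. For $\theta=sy$ it equals $\frac12(2-x)s^2y^2+O(y^3)$. Letting $y\downarrow0$ gives $K\ge2s^2$.

### C. Proof of Part (c)

Suppose $\mathsf{MC}=o(\sqrt N)$ along a subsequence. By Markov's inequality, some $\mathbf w$ with $L(\mathbf w)=\alpha$ has $k_0\le3\mathsf{MC}$ and $q_0\le3\delta_N$. Since $4\beta-1<4$, Lemma 4 gives $\|\mathbf w\|\le2-c$ for a constant $c\in(0,1)$ and all large $N$.

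The projection of $\mathbf D$ onto the measured subspace produces the same answers as $\mathbf D$. A complete policy can therefore reject only if this projection has norm above $2$. This requires $\sum_{i\le\tau}Z_i^2>c^2N$.

Let $n=\lfloor c^2N/2\rfloor$. Under $\mathbb P_0$ we have $\|\mathbf Z\|^2\le N$, and $\sum_{i\le n}Z_i^2/\|\mathbf Z\|^2$ is a beta variable with mean $n/N$ and variance at most $1/(2N)$. By Chebyshev's inequality, rejection by time $n$ has probability $O(1/N)$. Hence $q_0\le k_0/n+O(1/N)$, and $k_0+Nq_0=o(\sqrt N)$. This contradicts (11), and the proof of Theorem 2 is complete. ∎

## VI. Proof of Theorem 3

We use Variant II, with $\delta$ a constant multiple of $\delta_N$, and keep the constants and notation of Section IV.

Let $\psi(x)=x/(1-e^{-x})$, so that $1+x/2\le\psi(x)\le1+x$ for $x\ge0$. By Lemma 2(iii), when $T=y\delta$ with $y$ bounded, Step 3(c) fails with probability $(P(y)+o(1))\delta$, where
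$$P(y)=\frac{\psi(y(b+2s_2))}{\psi(yb)} .$$
We have $P(0)=1$. By (4),

$$P(y)\ge\frac{1+s_2y}{1+by}\ge1+s_1y\qquad(0\le y\le2M). \tag{16}$$

Under $\mathbf w_0$, we have $T\le0$ and audits accept. Step 3(d) fails with probability at most $\mathbb E|X_1|/\epsilon=o(\delta)$. Thus $q(\mathbf w_0)\le(1+o(1))\delta$, and Lemma 3 applies.

Now let $\mathbf w=\mathbf w_0+\mathbf v$ with $\|\mathbf v\|\le\epsilon$. Outside a negligible event, $\mathcal G$ holds and (2) gives $T\ge(1-o(1))\|\mathbf v\|^2-o(\delta)$. Given such an $\mathbf X$, Steps 3(b) and 3(c) cause rejection with probability at least
$$(1-o(1))(\delta+s_1\|\mathbf v\|^2).$$
For $T\le2M\delta$, this follows from (16) and the continuity of $P$ at zero. For $T\ge2M\delta$, it follows from (5) and $Ms_1\ge1$.

This lower bound is less than $1/2$. Step 3(d) uses an independent coin, and fails with probability at least $v_1^+/\epsilon$ when $X_1\le0$. Hence

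$$q(\mathbf w)\ge(1-o(1))(\delta+\Lambda),\qquad \Lambda\triangleq s_1\|\mathbf v\|^2+\frac{v_1^+}{4\epsilon}. \tag{17}$$

Put $c=(1-s/s_1)/2$. For small $\epsilon$, the gain $\frac\kappa4(\|\mathbf v\|^2+2zv_1)$ is at most $(1-c)\Lambda$. If $\mathbf w$ maximizes $L$, then (3) gives

$$(1-\omega)\,q(\mathbf w)\le(1+\omega)\delta+(1-c)\Lambda. \tag{18}$$

Together, (17) and (18) imply $\Lambda\le\omega\delta$, and then $q(\mathbf w)\le(1+\omega)\delta$. By Lemma 1, every best response is supported on such noises and their negatives. It therefore has $\mathsf{PA}\ge1-(1+\omega)\delta$. Since $\|\mathbf v\|^2\le\omega\delta\to0$, it also has $\mathsf{MSE}=\beta+o(1)$.

For these noises, (2) gives $|T|\le\omega\delta$ outside a negligible event. Negligible events contribute $o(1)$ to the cost, since $\tau\le N$. By Lemma 2, Step 3(a) costs $O(1)$ and Step 3(b) costs at most $2(12s_1+1)/(M\delta)$. Step 3(c) costs at most

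$$\frac{\delta(b+2s_2)}b\cdot\frac{bs_2+\omega}{\delta^2}\le\frac{2s_2^2+bs_2+\omega}\delta .$$

Take $\delta=\delta_N/(1+\omega)$, so that $\mathsf{PA}\ge1-\delta_N$. Then $\limsup\delta_N\mathsf{MC}$ can be made arbitrarily close to $2s^2=\rho^2/8$. Letting the constants vary sufficiently slowly with $N$ proves Theorem 3. ∎

## VII. Illustrative Examples

We take $\Delta=1$ and the utility $Q=\log\mathsf{MSE}+0.2\log\mathsf{PA}$ of [1, Example 2], so that $\rho=5/\beta$. The numbers below evaluate leading terms only, and are not finite-$N$ guarantees.

**Example 1.** For $\beta=2$, full liveness costs about $0.554\sqrt N$ measurements. At $N=10^9$, this is about $1.75\times10^4$, whereas the threshold rule takes $10^9$ measurements on every accepted instance. Allowing a rejection probability $\delta\gg N^{-1/2}$ lowers the cost to about $0.781/\delta$.

**Example 2.** For $\beta=1.2$, full liveness costs about $0.923\sqrt N$. By Theorem 2(c), no vanishing rejection probability reduces this order for a complete policy.

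**Interpretation:** In [1], the DC tolerates more error in order to obtain more liveness. Here liveness is already one, and extra error buys a cheaper check. For this utility, the cost is proportional to $1/\beta$ in Theorem 1 and to $1/\beta^2$ in Theorem 3.

The value $\beta=5/4$ is where the norm of the tolerated noise reaches $2$ in the limit. Above it, one measurement shows that the reports are not both honest, after which a complete policy may reject on statistical evidence.

## VIII. Conclusion and Future Works

We determined the asymptotic expected cost of the acceptance check in the two-node vector game with ball noise, for smooth utilities satisfying (1). At any target error above $\Delta^2$, full liveness costs $(1+o(1))\rho\Delta^2\sqrt{\pi N}/8$ linear measurements. Two directions remain open.

1. **The Transition Regimes:** We have not determined the constant for $\delta_N\asymp N^{-1/2}$, or the constant in Theorem 2(c). The optimal order at $\beta=5\Delta^2/4$ with $\delta_N\gg N^{-1/2}$ is also open.
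2. **Coded Reports:** If the DC can open only individual symbols, the workers would have to commit to an encoding of their results. It would be useful to know which code rates preserve the square-root law.

## Appendix A: Proofs of Lemmas 1 and 4

*Lemma 1.* Mix $g$ with the point mass at $\mathbf w$, giving the latter weight $h$. The mixture has
$$\mathsf{PA}=\alpha+h\big(\mathrm{Pr}_{\mathbf w}(\mathcal A)-\alpha\big),\qquad \mathsf{MSE}=m+h\,\frac{\mathbb E_{\mathbf w}[\mathbb 1_{\mathcal A}(\mathsf{err}-m)]}{\mathsf{PA}} .$$
The right derivative of its utility at $h=0$ is $\partial_2Q(m,\alpha)\,(L(\mathbf w)-\alpha)$. This is nonpositive, because $g$ is a best response. Since $\int L\,dg=\alpha$, equality holds almost surely. ∎

*Lemma 4.* By (10), $\mathbb E_{\mathbf w}[\mathbb 1_{\mathcal A}\,\mathsf{err}]\to\beta$. Since $2\sqrt{\mathsf{err}}\ge\|\mathbf w\|-1$, the norms $\|\mathbf w\|$ are bounded, and so is $\mathsf{err}$. Thus $\mathbb E_{\mathbf w}[\mathsf{err}]\to\beta$, which gives $\|\mathbf w\|^2\to4\beta-1$.

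Apply (3) with $\mathbf w'=\mathbf w+\sqrt t\,\boldsymbol\Theta$, and average over $\boldsymbol\Theta$. The left side is nonpositive, and the first term on the right averages to $\kappa t/4$. By (2), the weight in $\ell$ is $1+o(1)$ outside a negligible event, and it is bounded everywhere. Hence
$$(1+o(1))\,q_t\ge(1-o(1))\,q_0+\kappa t/4-O(N^{-2}).\qquad∎$$

## Appendix B: Proof of Lemma 2

The tests are rotation invariant. Scaling $\mathbf x$ up increases every squared measurement, which proves monotonicity. Below, $G,G_1,G_2,\dots$ are independent standard normal variables.

*(i)* The increments have the law of $1-rG^2$. For $r>1$ and $\theta=\frac12\log r$,
$$\mathbb E\,e^{\theta(1-rG^2)}=\sqrt{\frac r{1+r\log r}}\le1 .$$
The maximal inequality for nonnegative supermartingales bounds the probability of reaching $H$ by $e^{-\theta H}=r^{-H/2}$. For $r<1$, the increments have mean $1-r$ and the stopped sum is at most $H+1$. Wald's identity gives the second claim.

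*(ii)* The variables $N\langle\mathbf a_i,\mathbf x\rangle^2$ have the joint law of $\|\mathbf x\|^2G_i^2/(N^{-1}\sum_{l\le N}G_l^2)$. By Donsker's theorem, the partial sums at $j=\lfloor uN\rfloor$, divided by $\sqrt N$, converge to the process $\sqrt2B^\circ_u+yu$, where $B^\circ$ is a standard Brownian bridge. By the reflection principle, this process reaches $-b$ with probability $e^{-b(b+y)}$. The argument applies along any convergent sequence of values of $y$, which gives uniformity.

The number of steps is non-decreasing in $\|\mathbf x\|$, so for the cost we take $y=0$. The number of steps divided by $N$ is bounded, and converges in law to the hitting time of $-h$ by $B^\circ$, capped at $1$, where $h=b/\sqrt2$. On $(0,1)$, this time has density
$$\frac h{\sqrt{2\pi u^3(1-u)}}\exp\Big(-\frac{h^2}{2u(1-u)}\Big).$$
It also has an atom of mass $1-e^{-b^2}\le b^2$ at $1$. Dropping the exponential bounds its mean by $h\sqrt{\pi/2}+b^2=b\sqrt\pi/2+b^2$.

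*(iii)* Rescale space by $\delta$ and time by $\delta^2$. Along any convergent sequence of values of $y$, the walk converges to a Brownian motion with variance $2$ and drift $y$. Its exit probabilities follow from the scale function $x\mapsto e^{-yx}$, or $x\mapsto x$ when $y=0$. Its mean exit time is continuous in $y$ and equals $bb'/2$ at $y=0$.

Each block of $\lceil\delta^{-2}\rceil$ steps leaves the interval with probability bounded away from zero. The rescaled exit times are therefore uniformly integrable, and their means converge. ∎

## Appendix C: Proof of Lemma 3

Call $\mathbf w$ *near* if it is within $\epsilon$ of $\pm\mathbf w_0$, *low* if $\|\mathbf w\|^2\le3+\epsilon$, and *far* otherwise. Put $p=1/\epsilon$ and take $H>2p$.

**Step 1: Far noises.** Define
$$J\triangleq\min\Big\{\frac{\|\mathbf D\|^2}4,\ \frac{\|\mathbf D-\mathbf w_0\|^2}{1+\epsilon^2/2},\ \frac{\|\mathbf D+\mathbf w_0\|^2}{1+\epsilon^2/2}\Big\}.$$
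If $J>1$, then $\mathbf D\notin\mathcal S$, so acceptance requires passing the test in Step 2 or Step 3(a). By Lemma 2(i), $\Pr(\mathcal A\mid\mathbf D)\le\min\{1,J^{-H/2}\}$.

Also $2\sqrt{\mathsf{err}}\le\|\mathbf D\|+2\le2\sqrt J+z+2$. Hence $1+\mathsf{err}\le C\max\{1,J\}$, with $C$ depending only on $\beta$. For far $\mathbf w$, (2) gives $J\ge1+\epsilon^2/5$ outside a uniformly negligible event. For $H$ large and then $N$ large,

$$\mathbb E_{\mathbf w}[\mathbb 1_{\mathcal A}(1+\mathsf{err})^p]\le C^p\big((1+\epsilon^2/5)^{p-H/2}+o(1)\big)\le\epsilon. \tag{19}$$

**Step 2: A bound for all strategies.** For near or low $\mathbf w$, the error is bounded, and by (2) it is at most $\beta+O(\epsilon)$ outside a negligible event. Together with (19), this gives $\mathbb E_{\mathbf w}[\mathbb 1_{\mathcal A}\,\mathsf{err}^p]\le(\beta+O(\epsilon))^p$ for every $\mathbf w$. By Jensen's inequality, every strategy satisfies

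$$\mathsf{MSE}\le(\beta+O(\epsilon))\,\mathsf{PA}^{-\epsilon}. \tag{20}$$

Fix $\alpha_0<1$. For all sufficiently small $\epsilon$,
$$\sup_{0<\alpha\le\alpha_0}Q\big((\beta+O(\epsilon))\alpha^{-\epsilon},\alpha\big)<Q(\beta,1).$$
Indeed, for $\alpha$ below some $\alpha_1$ independent of $\epsilon$, the first argument is at most $(\beta+1)\alpha^{-\gamma/2}\le\alpha^{-\gamma}$, and (1) applies. On $[\alpha_1,\alpha_0]$, the claim follows from uniform continuity and $Q(\beta,\alpha_0)<Q(\beta,1)$.

The noise $\mathbf w_0$ has utility $Q(\beta,1)-o(1)$. Any strategy at least as good thus has $\mathsf{PA}\ge1-\omega$. By (20), it has $\mathsf{MSE}\le\beta+\omega$, and by monotonicity of $Q$, it has $\mathsf{MSE}\ge\beta-o(1)$. For a best response, continuity of the derivatives of $Q$ gives $|\kappa-\rho|\le\omega$.

**Step 3: Existence.** The map $\mathbf w\mapsto(\Pr_{\mathbf w}(\mathcal A),\mathbb E_{\mathbf w}[\mathbb 1_{\mathcal A}\,\mathsf{err}])$ is continuous, since it integrates a bounded acceptance function, with a continuous weight, over a moving ball. By Step 1, it tends to the origin as $\|\mathbf w\|\to\infty$.

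The convex hull of its range and the origin is therefore compact, and contains the pair of every strategy. The utility attains its maximum on the part of this hull where $\mathsf{PA}\ge1/2$ and $\mathsf{MSE}\ge\beta/2$. A maximizer is a finite convex combination that puts no weight on the origin, since removing that weight would raise $\mathsf{PA}$ and preserve $\mathsf{MSE}$. It is thus realized by a strategy, which is a best response by Step 2.

**Step 4: Support.** By Lemma 1, a best response is supported where $L=\alpha\ge1-\omega$. For far noises, (19) gives $L\le(1+\kappa)\epsilon$. For low noises, (2) gives
$$L\le\big(1-\kappa(m-1-\epsilon/4)\big)^++o(1),$$
which is bounded away from $1$ because $\beta>1$. For small $\epsilon$, only near noises remain. ∎

## Appendix D: Proof of Lemma 5

Condition on the seed, and let $\varphi_n$ be the standard Gaussian density on $\mathbb R^n$. We have $(x_1^2-1)\varphi_n=-\partial_1(x_1\varphi_n)$, and $\varphi_n$ is constant on spheres. The divergence theorem gives

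$$\int_{\|\mathbf x\|>r}(x_1^2-1)\varphi_n(\mathbf x)\,d\mathbf x=(2\pi)^{-n/2}e^{-r^2/2}\,V_n(r). \tag{21}$$

Fix the values $\boldsymbol\zeta$ of $(Z_1,\dots,Z_{j-1})$. Apply (21) with $n=N-j+1$ and $r^2=N-\|\boldsymbol\zeta\|^2$ to obtain

$$\varphi_{j-1}(\boldsymbol\zeta)\;\mathbb E_{\mathbb G_1}\big[(Z_j^2-1)\mathbb 1\{S_N>0\}\mid\boldsymbol\zeta\big]=\nu_N\frac{V_n(r)}{V_N(\sqrt N)} .$$

If $\|\boldsymbol\zeta\|^2\ge N$, the left side is zero, and we read the right side as zero. The fraction is the density of $(Z_1,\dots,Z_{j-1})$ under $\mathbb P_0$.

The event $\{\sigma\ge j\}$ depends only on $\boldsymbol\zeta$. Integrating over it and summing over $j$ yields
$$\mathbb E_{\mathbb G_1}[S_\sigma\mathbb 1\{S_N>0\}]=\nu_N\,\mathbb E_{\mathbb P_0}[\sigma].$$
Since $\mathbb E_{\mathbb G_1}[S_\sigma]=0$, the identity follows. The asymptotic value of $\nu_N$ follows from Stirling's formula.

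For the inequality, we bound the contribution of $\{\sigma<N\}$ from below. Given the first $j<N$ coordinates, and with $n=N-j$, the conditional mean of $S_j\,\mathrm{sgn}(S_N)$ is
$$S_j\big(2\Pr(\chi_n^2>n-S_j)-1\big).$$
The median of $\chi^2_n$ lies in $(n-2/3,n)$ [17]. This quantity is therefore nonnegative unless $0<S_j<1$. In that case it is at least $-\varepsilon_n$, where $\varepsilon_n=1-2\Pr(\chi_n^2>n)\in(0,1)$. For any fixed $n_0$, the contribution of $\{\sigma<N\}$ is thus at least

$$-\sup_{n>n_0}\varepsilon_n-\sum_{n=1}^{n_0}\mathbb G_1(0<S_{N-n}<1).$$

By the central limit theorem, the sum vanishes as $N\to\infty$, and the supremum vanishes as $n_0\to\infty$. ∎

## Appendix E: Proof of Lemma 6

By scaling, take $r=1$. At a point of squared norm $u<N$, the ratio of the two densities is
$$\frac{\Gamma(N/2)}{\Gamma((N-j)/2)\,(N/2)^{j/2}}\Big(1-\frac uN\Big)^{(N-j-2)/2}e^{u/2}.$$
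It is largest at $u=j+2$. There it equals $\xi(N/2)/\xi((N-j-2)/2)$, where $\xi(x)=\Gamma(x+1)(e/x)^x$. Stirling's bounds $\sqrt{2\pi x}\le\xi(x)\le\sqrt{2\pi x}\,e^{1/(12x)}$ show that this is at most
$$e^{1/(6N)}\sqrt{\frac N{N-j-2}}\le e^{Cj/N}.\qquad∎$$
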